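# Learning to Identify Top Players without a Rating Model: A Cycle-Bound Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Without structural assumptions, identifying the best of $n$ players with error probability $\delta$ takes order $n\log(1/\delta)$ games, however weak most of them are. We show that one inequality removes this cost: the probability that $q$ players beat each other around a cycle is at most $\rho^q$, for a known $\rho<1$. It holds for Elo, for every log-concave link, and for multidimensional Elo with a bounded cyclic part. For every such game with a Condorcet winner we determine the optimal coefficient of $\log(1/\delta)$, up to a factor depending on $\rho$. It is the classical sum of inverse squared gaps, with each term divided by one plus the *depth* of the player. Our algorithm needs no link function, transitivity or bound on the ratings, and its guarantee holds at finite confidence. On an evenly spaced field it reaches error $e^{-n/\log^2 n}$ with $O(n)$ games. Knowing the exact Elo model saves at most a further logarithmic factor in the coefficient. We also prove that finite confidence carries a search cost which the limit $\delta\to0$ hides.

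## 1 Introduction

Matches between agents are expensive, so an evaluator should spend few of them on players who cannot be the best. Yan et al. (2022) approached this problem by combining dueling bandits with Elo and multidimensional Elo (mElo) ratings. Their guarantee requires the exact logistic model, and its constants grow exponentially with the range of the ratings. Their intransitive algorithm is evaluated only empirically. This leaves a basic question: how many games can rating structure save, and how much of that structure must be true?

Consider players with ratings $-1,-2,\dots,-n$. Let players $x-1$ and $x$ meet about $\log(1/\delta)/x$ times, for each $x$. If player $x$ were really the best, the results above $x$ would close into a long cycle of likely wins. Ruling out such cycles lets the same games count against every weaker player. The total is $\log n\cdot\log(1/\delta)$. This suggests that cycles matter more than the logistic formula. The difficulty is to find a suitable chain, in an unknown and possibly intransitive game, with about one game per player.

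We make three contributions. Firstly, we determine the asymptotic instance complexity of winner identification under a bound on cycles (Theorems 2 and 3). Secondly, we give a finite-confidence algorithm that reduces any such game to a shortlist with the same Nash equilibria (Theorem 1). It lowers the regret on the field above from $n\log T$ to $\log n\log T$ for large $T$. Thirdly, we show that the algorithm's search term is nearly necessary (Theorem 4), that the exact Elo model adds little, and that stochastic transitivity is no substitute (Proposition 2).

## 2 Related Work

With constant comparison noise, finding a maximum takes $\Theta(n\log(1/\delta))$ comparisons (Feige et al. 1994). Instance-dependent results are known when a Condorcet winner exists (Karnin 2016; Haddenhorst et al. 2021; Saad et al. 2026), under stochastic transitivity (Ren et al. 2020), and under the Elo model (Szörényi et al. 2015; Saha and Gopalan 2020). Their upper bounds are all at least of order $n\log(1/\delta)$. Saha and Gopalan also state a lower bound of that order for every instance. Theorem 2 shows that this term cannot hold instance by instance.

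Heckel et al. (2019) prove that parametric models give at most logarithmic gains when win probabilities are bounded away from zero. We make no such restriction. Goldberger and Rudi (2026) attain the exact asymptotic complexity, expressed as a saddle-point value, for a known parametric model with bounded ratings. Our class is nonparametric, contains intransitive games, and is analyzed at finite confidence.

Several tools are borrowed. Guessing a certificate and then verifying it follows Karnin (2016). Maximum cycle means and their potentials are classical, and were applied to comparison matrices by Elsner and van den Driessche (2004). Measuring depth by chains of players appears in Lantz et al. (2017), and Czarnecki et al. (2020) describe games that are cyclic locally and transitive at long range. We also use single-game comparisons for sorting (Maystre and Grossglauser 2017), sequential champion selection (Falahatgar et al. 2017), and backwards analysis (Seidel 1993).

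## 3 Methodology

### 3.1 Background

A game on $n\ge2$ players is a matrix $P\in[0,1]^{n\times n}$ with $p_{xy}+p_{yx}=1$. In each round the learner picks a pair, and $x$ beats $y$ with probability $p_{xy}$, independently of the past. A *Condorcet winner* $x^*$ has $p_{x^*y}>1/2$ for all $y\ne x^*$. An *equilibrium* of a set $U$ is a distribution $\pi$ on $U$ with $\sum_yp_{xy}\pi_y\le1/2$ for all $x\in U$.

An algorithm is *$\delta$-correct* on a class if, on each of its games, it stops almost surely and errs with probability at most $\delta$. We write $\tau$ for the number of games played. For winner identification, classes are restricted to games with a Condorcet winner.

For $\rho\in[1/2,1)$, let $\mathcal C_\rho$ be the class of games satisfying
$$p_{x_1x_2}\,p_{x_2x_3}\cdots p_{x_qx_1}\le\rho^q\quad\text{for all } q \text{ and all distinct }x_1,\dots,x_q.\tag{1}$$

**Proposition 1.** *Let $F$ be a symmetric log-concave distribution function. Let $p_{xy}=F(r_x-r_y+A_{xy})$, where $A$ is antisymmetric, $|A_{xy}|\le\beta$ and $F(\beta)<1$. Then $P\in\mathcal C_{F(\beta)}$.*

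*Proof.* The rating differences cancel around a cycle. By Jensen's inequality, the average of $\log p$ along it is at most $\log F(\beta)$. ∎

Thus all Elo and Thurstone games lie in $\mathcal C_{1/2}$. The mElo model (Balduzzi et al. 2018) is the case $F(z)=\sigma(z)=1/(1+e^{-z})$ and $A_{xy}=c_x^\top\Omega c_y$.

The *depth* of $x$ is
$$D_x=\max\Big\{\sum_{j=1}^q\log\frac{p_{x_{j-1}x_j}}{\rho}\ :\ q\ge0,\ x_0,\dots,x_q\in[n],\ x_q=x\Big\}.$$
By (1), deleting a cycle never lowers the sum, so the maximum is attained. A player is deep when a long chain of likely wins leads down to it.

### 3.2 Relay-Sieve Algorithm

The bounds use the following quantities, none of which is given to the learner.

- $\Delta_x=\max_yp_{yx}-1/2$: the gap of $x$.
- $G=\sum_x\dfrac1{1+D_x}$: the complexity of shortlisting.
- $H=\sum_{x\ne x^*}\dfrac1{\Delta_x^2(1+D_x)}$: the complexity of identification.

The algorithm uses constants that depend only on $\rho$.

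- $\gamma=\log(1/\rho)$.
- $\alpha\in(0,1)$ satisfies $\alpha\log(e+e/\alpha)\le\gamma/2$, and $\eta=\alpha/4$.
- $R\ge2$ satisfies $2e^{-R}/(1-e^{-\gamma/2})\le\eta/8$.
- $J=\lceil22/\gamma\rceil$, $B=J(2R+1)$, and $\kappa=\lceil\max\{2(B+4)/\gamma,\,6/\alpha\}\rceil$.

It has three tests, each run on fresh games.

- **Screen**$(x,y,u)$ plays $\lceil32u/\eta^2\rceil$ games. It passes if $y$ wins at most a fraction $\eta/4$.
- **Check**$(x,y,u)$ is the same with threshold $3\eta/4$.
- **Relay**$(a_0,\dots,a_q;h)$ lets $a_{j-1}$ play $a_j$ until $a_{j-1}$ has $h$ wins, for $j=1,\dots,q$. A win by $a_j$ is an *upset*. The relay stops and fails once the total number of upsets exceeds $\alpha qh$.

**Algorithm overview.** We build a chain, called the *ladder*, from a random sample of players. Its members are *leaders*. A relay certifies that some leader has depth of order $S$. A top player is then very unlikely to lose to that leader, so $L/S$ losses justify elimination at error level $e^{-L}$. We begin with large $S$, where elimination is cheapest.

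> **Algorithm 1: one attempt of Relay-Sieve**
>
> **Input:** a power of two $L\ge\max\{16,\log n\}$ and a rate $\epsilon\in(0,1]$.
>
> **Ladder.** Sample each player with probability $\epsilon$ and order the sample uniformly at random. Start an empty list of capacity $M=\kappa L+1$. For each sampled $x$:
> 1. Find a slot by binary search, with one game per comparison and winners placed earlier. Skip $x$ if the list is full and the slot is last.
> 2. Let $a,a'$ be the leaders before and after the slot. Screen $(a,x)$ and $(x,a')$ with $u=\log L$. If both pass, Check both with $u=\log(32n)$. A test with a missing neighbor passes.
> 3. If all tests pass, insert $x$. Drop the last leader if the capacity is exceeded.
>
> **Sieve.** Write the list as $a_0,a_1,\dots$ and set $W=[n]$. For $S=L,L/2,\dots,1$, with $h=L/S$ and $q=\kappa S$:
>
> 4. If $a_q$ exists and Relay$(a_0,\dots,a_q;h)$ succeeds, every $x\in W$ plays $2h$ games against $a_q$. Remove $x$ from $W$ if it loses at least $h$.
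>
> **Peeling.** Set $U=\emptyset$. Repeat $J$ times, or until $W$ is empty:
>
> 5. Take any $c\in W$. Each other $y\in W$ in turn replaces $c$ if Check$(y,c,L)$ passes.
> 6. Move $c$, and every $y\in W$ for which Check$(c,y,L)$ fails, from $W$ to $U$.
>
> **Output:** $U$.

Relay-Sieve runs independent attempts $t=1,2,\dots$, cuts attempt $t$ off after $2^t$ games, and returns the first output. Attempt $t$ uses the least power of two $L_t\ge C_1\log(nt/\delta)$ and the rate
$$\epsilon_t=\min\{1,\ 2^t/(16C_2n\log L_t)\}.$$
The constants $C_1,C_2$ are fixed in the proof of Theorem 1.

### 3.3 Playoff

To extract a winner from $U$, we use levels $\ell=1,2,\dots$ and a parameter $L$. At level $\ell$, each remaining $x$ plays $\lceil4^\ell\log(8|U|)\rceil$ games against every other member of $U$. It then plays $\lceil4^\ell L\rceil$ fresh games against the opponent who beat it most often. It is eliminated if it loses more than a fraction $1/2+2^{-\ell}$ of these. The playoff ends as soon as one player remains.

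**Table 1.** Optimal coefficient of $\log(1/\delta)$ on the Elo game $r_x=-x$.

| What the learner knows | Coefficient | Source |
|---|---|---|
| A Condorcet winner exists | $\Theta(n)$ | Karnin 2016; Haddenhorst et al. 2021 |
| Strong stochastic transitivity and the triangle inequality | $\Omega(n/\log n)$ | Proposition 2 |
| **The cycle bound (1)** | $\Theta(\log n)$ | Theorems 2 and 3 |
| The exact Elo model | $\Theta(\log n)$ | Theorem 2 and Proposition 2 |

## 4 Sample Complexity Analysis

**Assumption 1.** *$P\in\mathcal C_\rho$ for a known $\rho\in[1/2,1)$, and $0<\delta\le1/4$.*

The constants $c,C$, and those in $O(\cdot)$, depend only on $\rho$ unless stated otherwise. Proofs are in the Appendix.

**Lemma 1.**

*(a) $p_{xy}\le\rho e^{D_y-D_x}$ for all $x,y$.*

*(b) Some player has depth $0$. For every $0\le z\le\max_xD_x$, some player has depth in $[z,z+1)$.*

*(c) A Condorcet winner has depth less than $1$.*

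*(d) Every set containing $\{x:D_x<11\}$ has the same equilibria as $[n]$.*

So depth acts as a one-sided rating, and only shallow players matter. The next lemma shows that the ladder captures an $\epsilon$ fraction of each player's depth.

**Lemma 2.** *There are an event $\mathcal E$ of probability at least $15/16$ and integer random variables $X_x\ge0$, all determined by the ladder stage, such that:*

*(a) On $\mathcal E$, each leader loses to the next with probability at most $\eta$, and is shallower than it by at least $\gamma/2$.*

*(b) On $\mathcal E$, at least $\min\{M,X_x\}$ leaders have depth at most $D_x-3$. Moreover, $\mathbb E\frac1{1+X_x}\le\frac{C}{\epsilon(1+D_x)}$.*

*(c) The number $\tau_1$ of games in this stage satisfies $\mathbb E[\tau_1\mathbf 1_{\mathcal E}]\le C(n+\epsilon n\log L)$.*

Correctness must not depend on $\mathcal E$, whose probability is only constant. The relay ensures this.

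**Lemma 3.** *For any players $a_0,\dots,a_q$, the relay succeeds with probability at most $\exp(h(D_{a_q}-\gamma q/2))$. If every upset probability is at most $\eta$, it fails with probability at most $e^{-\alpha qh/6}$.*

**Lemma 4.** *For any ladder, the sieve removes a player of depth less than $B$ with probability at most $n(1+\log_2L)e^{-L}$. Its number of games $\tau_2$ and its final set $W$ satisfy*
$$\mathbb E[(\tau_2+L|W|)\mathbf 1_{\mathcal E}]\le C(n+GL/\epsilon).$$

We can now state the main results. Write
$$\mathcal T(g,\Lambda)=n+g\Lambda+\sqrt{n\,g\,\Lambda\log\Lambda}.$$

**Theorem 1.** *On every $P\in\mathcal C_\rho$, Relay-Sieve has $\mathbb E\tau\le C\,\mathcal T(G,\log(n/\delta))$. With probability at least $1-\delta$, its output satisfies*
$$\{x:D_x<11\}\subseteq U\subseteq\{x:D_x<B\}.\tag{2}$$
*In that case $U$ has the same equilibria as the whole game, and contains the Condorcet winner if there is one.*

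Let $b$ be the number of players of depth less than $B$. Let $H_0$ be the sum of $\Delta_x^{-2}$ over the non-winners among them.

**Theorem 2.** *There is a winner-identification algorithm that is $\delta$-correct on $\mathcal C_\rho$ and satisfies*
$$\mathbb E\tau\le C\big(\mathcal T(H,\Lambda)+H_0\,b\log b\big),\qquad\Lambda=\log(nH/\delta).$$

The last term is independent of $\delta$ and involves only shallow players.

**Theorem 3.** *Every winner-identification algorithm that is $\delta$-correct on $\mathcal C_\rho$ satisfies, on every game of the class,*
$$\mathbb E\tau\ge\max\Big\{\frac{n-1}2,\ \frac H{43}\log\frac1{2.4\delta}\Big\}.$$

Hence the optimal coefficient of $\log(1/\delta)$ is $\Theta(H)$ on every game. For $\delta\le1/(nH)$, the quantity $\mathcal T(H,\Lambda)$ exceeds this lower bound by a factor $O(\sqrt{\log\Lambda})$. Almost all of that factor is unavoidable.

**Theorem 4.** *There are arbitrarily large $n$, each with a value of $\delta$ tending to $0$, for which the following holds. Every algorithm that is $\delta$-correct on $\mathcal C_\rho$ has a game in $\mathcal C_\rho$ with $H\Lambda=O(n)$ and $H_0,b=O(1)$ on which*
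$$\mathbb E\tau\ge c\,n\sqrt{\log\Lambda/\log\log\Lambda}.$$

The next result compares (1) with the two usual assumptions. For $x,y,z$ in rank order, strong stochastic transitivity requires $p_{xz}\ge\max\{p_{xy},p_{yz}\}$. The triangle inequality requires $p_{xz}\le p_{xy}+p_{yz}-1/2$.

**Proposition 2.** *Let $P$ be an Elo game with a unique best player, and put $w=\mathbb E_P\tau/\log(1/(2.4\delta))$.*

*(a) If the algorithm is $\delta$-correct on Elo games, then $w\ge cH/\log(2+H)$. If adjacent ratings differ by at most $1$, then $w\ge cH$.*

*(b) If it is $\delta$-correct on all games with strong stochastic transitivity and the triangle inequality, then $w\ge(n-1)/(8\log(2n))$.*

Finally, let $\Delta_x^*=p_{x^*x}-1/2$ and define the regret $R(T)=\frac12\sum_{t\le T}(\Delta^*_{x_t}+\Delta^*_{y_t})$.

**Corollary 1.** *For a known horizon $T\ge4$, one algorithm achieves, on every game in $\mathcal C_\rho$ with a Condorcet winner,*
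$$\mathbb ER(T)\le C\,\mathcal T(H^*,\log(nT)),\qquad H^*=\sum_{x\ne x^*}\frac1{\Delta_x^*(1+D_x)}.$$

## 5 Examples

Take $r_x=-x$ in Proposition 1, with $\rho=F(\beta)$. In this section constants may depend on $F$ and $\beta$. Choose an integer $s\ge1$ with $F(s-\beta)\ge\sqrt\rho$. Stepping through every $s$-th player gives $D_x\ge\lfloor(x-1)/s\rfloor\gamma/2$. Therefore $G=O(\log n)$ and $b=O(1)$.

**Intransitive games.** For every cyclic part bounded by $\beta$, Theorem 1 reduces the game to $O(1)$ players with the same equilibria. It uses $O(n)$ games in expectation at error probability $e^{-n/\log^2n}$, for large $n$.

**Transitive games.** If $A=0$, all gaps are bounded below, so $H$ and $H^*$ are $O(\log n)$. The winner is found with the same cost and error. The regret is $O(\log n\log T)$ as $T\to\infty$. Algorithms that are consistent on all games with a Condorcet winner incur $\Omega(n\log T)$ here (Komiyama et al. 2015).

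## 6 Discussions

One inequality on cycles gives nearly all the savings of the Elo model, and it survives an unknown link and bounded intransitivity. A wide field makes identification cheaper, provided that it contains players of intermediate strength.

The results have limits. The constants are large and grow as $\rho\to1$, and we report no experiments. The playoff term is not optimized. A factor $\sqrt{\log\log\Lambda}$ separates Theorems 2 and 4. In intransitive games we preserve winners and equilibria, which may differ from the top mElo rating. Top-$k$ identification is not treated.

## Ethical Statement

Inequality (1) makes upsets exponentially rare across long chains. Forfeits or software failures can violate it. Relay-Sieve could then remove a strong player after very few losses, so such games should be replayed.

## Appendix: Theories and Proofs

### A.1 Proofs of Lemmas

**Proof of Lemma 1.** For (a), append $y$ to an optimal walk ending at $x$.

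For (b), every prefix of an optimal walk is optimal. Along an optimal walk to a deepest player, depth therefore starts at $0$ and rises by at most $\gamma<1$ per step.

For (c), take $y$ of depth $0$. Then $1/2\le p_{x^*y}\le e^{-D_{x^*}}$.

For (d), let $\pi$ be an equilibrium of a set $U\supseteq\{x:D_x<11\}$. Let $X,Y\sim\pi$ be independent and put $Z=|D_X-D_Y|$. Every player in the support scores exactly $1/2$ against $\pi$. With (a), this gives
$$0=\mathbb E[(D_Y-D_X)(p_{XY}-\tfrac12)]\ge\mathbb E[Z(\tfrac12-e^{-Z})].$$
So $\mathbb EZ\le2/e<1$. Hence some number $\mu$ has $\mathbb E|D_Y-\mu|<1$, and $\mathbb P(|D_Y-\mu|\le4)\ge3/4$.

A player of depth $0$ belongs to $U$ and scores at least $\frac34(1-e^{4-\mu})$. This forces $\mu\le4+\log3$. Any player in $[n]$ of depth at least $11$ then scores at most $1/4+e^{\mu-7}<1/2$. Thus $\pi$ is an equilibrium of $[n]$. The same argument with $U=[n]$ shows that equilibria of $[n]$ are supported on depths below $11$, which gives the converse. ∎

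**Facts about the tests.** Call Check$(x,y,u)$ *wrong* if it passes while $p_{yx}>\eta$, or fails while $p_{yx}\le\eta/2$. By Hoeffding's inequality this has probability at most $e^{-u}$. If it is not wrong, then Lemma 1(a), $\eta\le\gamma/8$ and $e^{-R}\le\eta/8$ give
$$\text{pass}\Rightarrow D_y\ge D_x+\gamma/2,\qquad\text{fail}\Rightarrow D_y<D_x+R.\tag{3}$$
Similarly, Screen$(x,y,\log L)$ passes with probability at least $1-1/L$ if $p_{yx}\le\eta/8$, and at most $1/L$ if $p_{yx}>\eta/2$.

**Proof of Lemma 2.** Let $\mathcal E$ be the event that no Check in this stage is wrong. There are at most $2n$ of them, so $\mathbb P(\mathcal E)\ge15/16$. On $\mathcal E$, property (a) holds at all times by (3).

*Coverage.* Call $x$ *covered* if some leader has depth within $R$ of $D_x$, or if the list is full and all leaders have depth at most $D_x+R$. On $\mathcal E$, a covered player stays covered. Indeed, dropping a leader leaves a full list of shallower leaders, and the last depth in a full list never increases. The definition also gives:

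$(*)$ If $j$ covered players have depths at most $z-R$ and pairwise more than $2R$ apart, then at least $\min\{M,j\}$ leaders have depth at most $z$.

Call a sampled player $x$ *unlucky* if, at its turn, no earlier Check was wrong, no leader has depth within $R$ of $D_x$, and either its search misses the slot given by depth order or a Screen fails. In that situation the leaders are $\gamma/2$ apart, so the search errs with probability at most
$$\sum_{a\text{ leader}}e^{-|D_a-D_x|}\le\frac{2e^{-R}}{1-e^{-\gamma/2}}\le\frac18.$$
In the correct slot, both upset probabilities are at most $\eta/8$. Given the sample, its order and the past, $x$ is therefore unlucky with probability at most $1/8+2/L\le1/4$. On $\mathcal E$, a sampled player who is not unlucky is covered after its turn.

*Part (b).* Let $N=\lfloor(D_x-3)_+/(3R)\rfloor$. By Lemma 1(b), fix one player with depth in $[3Rj,3Rj+1)$ for each $0\le j<N$. Let $X_x$ count those who are sampled and not unlucky. The first claim follows from $(*)$. Also, $X_x$ stochastically dominates $\mathrm{Bin}(N,3\epsilon/4)$, so
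$$\mathbb E\frac1{1+X_x}\le\frac4{3\epsilon(N+1)}\le\frac C{\epsilon(1+D_x)}.$$

*Number of insertions.* Split the depth axis into half-open cells of width $\gamma/2$. On $\mathcal E$, each cell receives at most one insertion in the whole stage. This is because a new leader is at least $\gamma/2$ from every current leader, and at least $\gamma/2$ shallower than every dropped one.

Let $s=\lceil4R/\gamma\rceil+1$. Call an arrival *high* if fewer than $8sM$ shallower cells contain earlier arrivals. If an arrival is high, so was the first arrival in its cell. Condition on the set of the first $i$ arrivals. The last of them is both high and first in its cell only if it is alone in one of the $8sM$ shallowest occupied cells. This has probability at most $8sM/i$. So high arrivals contribute at most $8sM(1+\log n)$ expected insertions on $\mathcal E$.

If $x$ is not high, take every $s$-th occupied cell above it. This yields $8M$ earlier arrivals, determined by the order alone, that are pairwise more than $2R$ apart and more than $2R$ shallower than $x$. More than $7M$ of them are unlucky with probability at most $2^{8M}4^{-7M}\le1/n$. Otherwise, on $\mathcal E$, $(*)$ shows that the list is full of leaders shallower than $x$, and (3) prevents its insertion.

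The expected number of insertions on $\mathcal E$ is thus at most $\min\{\epsilon n,CL\log n\}$.

*Part (c).* Searches and Screens cost $O(\epsilon n\log L)$ in expectation. Each Check costs $O(\log n)$. On $\mathcal E$, a player is checked but not inserted only if a pair with upset probability above $\eta/2$ passed its Screen. Such Checks cost $O(n\log n/L)=O(n)$ in expectation. The remaining Checks cost $O(\min\{\epsilon n,L\log n\}\log n)$. This is $O(\epsilon n\log L)$ if $n\le L^3$, and $O(L^3)=O(n)$ otherwise. ∎

**Proof of Lemma 3.** Put $N=qh$ and $E=\lfloor\alpha N\rfloor$. A successful relay is a string of $N$ wins and at most $E$ upsets that ends in a win. The number of such strings is
$$\binom{N+E}{E}\le e^{\alpha N\log(e+e/\alpha)}\le e^{\gamma N/2}.$$
By Lemma 1(a), each has probability at most $\prod_jp_{a_{j-1}a_j}^h\le e^{-\gamma N+hD_{a_q}}$. This proves the first claim.

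Failure requires more than $\alpha N$ upsets within the first $2N$ games. When all upset probabilities are at most $\eta$, their number is dominated by $\mathrm{Bin}(2N,\alpha/4)$. Chernoff's bound gives $e^{-\alpha N/6}$. ∎

**Proof of Lemma 4.** Fix a round $S$ and write $a=a_{\kappa S}$. If $D_a<(B+3)S$, Lemma 3 bounds the probability that the relay succeeds by $e^{-hS}=e^{-L}$. Otherwise, any $x$ with $D_x<B$ has $p_{ax}\le e^{-S-2}$. It loses at least $h$ of its $2h$ games with probability at most $4^he^{-h(S+2)}\le e^{-L}$. A union bound proves the first claim.

Now condition on a ladder stage in which $\mathcal E$ holds. Let $m_S$ be the expected size of $W$ before round $S$, and let $m_{1/2}$ be its expected final size. Put $n_S=\#\{x:X_x\le\kappa S\}$.

If $X_x>\kappa S$, then $a_{\kappa S}$ exists and has depth at most $D_x-3$. The relay fails with probability at most $e^{-\alpha\kappa L/6}\le e^{-L}$. By Markov's inequality, $x$ wins more than $h$ games with probability at most $2e^{-3}$. Hence
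$$m_{S/2}\le n_S+m_S/4.$$
Divide by $S/2$ and sum over the dyadic values of $S$:
$$\sum_{S=1/2}^{L}\frac{m_S}S\le\frac{2n}L+4\sum_{S=1}^L\frac{n_S}S\le\frac{2n}L+\sum_x\frac{16\kappa}{1+X_x}.$$
Round $S$ uses at most $2Lm_S/S$ expected games outside its relay. By Lemma 2(b), these games and $L|W|$ contribute $O(n+GL/\epsilon)$ in expectation.

Each relay costs $O(L)$. By Lemma 2(a), one is run only if $S\le\max_xD_x$. Lemma 1(b) gives $G\ge\sum_{0\le j\le\max_xD_x}1/(j+2)$. So there are $O(G)$ relays, with total cost $O(GL)$. ∎

### A.2 Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** *Correctness.* Suppose that the sieve keeps every player of depth less than $B$, and that no peeling Check is wrong. Consider a peeling round whose set $W$ has least depth $d$.

By (3), the depth of $c$ only decreases in step 5, and it ends below $d+R$. Step 6 therefore moves only players of depth less than $d+2R$, and leaves only players of depth at least $d+\gamma/2$. After $J$ rounds, everyone left has depth at least $11$. This is the first inclusion in (2).

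For the second, suppose that the first $j<J$ rounds moved only players of depth less than $z=j(2R+1)$. If $z\le\max_xD_x$, then by Lemma 1(b) some player with depth in $[z,z+1)$ is still in $W$. So $d<z+1$ in the next round, and this also holds if $z>\max_xD_x$. That round moves only depths less than $z+2R+1$. Induction gives (2).

An attempt thus violates (2) with probability at most $n(1+\log_2L+2J)e^{-L}$. Choose $C_1$ so large that $L_t\ge\max\{16,\log n\}$ and this bound is at most $\delta/(2t^2)$. Summing over $t$ proves correctness. The last assertion of the theorem follows from Lemma 1(c,d).

*Cost.* Peeling costs $O(L|W|)$. By Lemmas 2 and 4, there is a constant $C_2$ such that an uninterrupted attempt has expected cost on $\mathcal E$ at most
$$C_2(n+\epsilon n\log L+GL/\epsilon).$$
With $\epsilon=\epsilon_t$ and $L=L_t$, this is at most
$$2^t/16+C_2\big(n+GL_t+16C_2\,nGL_t\log L_t/2^t\big).$$
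That is at most $2^t/8$ whenever $2^t\ge C\,\mathcal T(G,L_t)$. By Markov's inequality, such an attempt finishes with probability at least $1-1/8-1/16>3/4$.

Let $t_0$ be the least index from which this condition always holds. Then
$$\mathbb E\tau\le2^{t_0+1}+\sum_{j\ge1}4^{-j}2^{t_0+j}=3\cdot2^{t_0}.\tag{4}$$
Since $G\le n$, we have $t_0=O(\log(n\log(n/\delta)))$, so $L_{t_0}=O(\log(n/\delta))$. Minimality of $t_0$ gives $2^{t_0}=O(\mathcal T(G,\log(n/\delta)))$. ∎

**Proof of Theorem 2.** By Lemma 1(b,c), some non-winner has depth less than $2$. Hence $b\ge2$, $H\ge4/3$, and $G\le1+H/4\le H$. Also $H_0\le(1+B)H$.

In attempt $t$, run Relay-Sieve with error $\delta/(8t^2)$ and then the playoff with $L=\log(8t^3/\delta)$. Cut the attempt off after $2^t$ games. At most $t$ levels are played, and each eliminates the winner with probability at most $e^{-2L}$. So the probability that (2) fails or the winner is eliminated is at most $\delta/(4t^2)$. Summing proves $\delta$-correctness.

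Assume (2). Each non-winner $x\in U$ has an opponent in $U$ with advantage at least $\Delta_x/2$. To see this, suppose that its best opponent $y$ is outside $U$. Then $D_y\ge11$ and $p_{yx}>1/2$, so $D_x\ge10$. A player of depth $0$ then beats $x$ with probability at least $1-e^{-10}$.

By Hoeffding's inequality, every level with $2^{-\ell}<\Delta_x/8$ eliminates $x$ with probability at least $7/8$. Costs grow by a factor of $4$ per level, so the expected cost charged to $x$ is $O(\Delta_x^{-2}(L+b\log b))$. The winner's cost at a level is at most that charged to a non-winner who enters the level. The playoff therefore costs $O(HL+H_0b\log b)$ in expectation.

By Theorem 1 and Markov's inequality, attempt $t$ finishes with probability at least $3/4$ once
$$2^t\ge C\big(\mathcal T(H,\log(nt/\delta))+H_0b\log b\big).$$
This holds from an index $t_0=O(\log(nH\Lambda))$ onward, and $\log(nt_0/\delta)=O(\Lambda)$. Now apply (4). ∎

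**Proof of Corollary 1.** Saha and Gaillard (2022) give an algorithm with expected regret $O(\sum_{x\ne x^*}\log T/\Delta_x^*)$ on any game with a Condorcet winner. Run Relay-Sieve with $\delta=1/T$, and then run their algorithm on $U$. The first stage costs $O(\mathcal T(G,\log(nT)))$, and $G\le2H^*$ because some non-winner has depth less than $2$. On (2), the second stage costs $O(H^*\log T)$. Failure of (2) contributes at most $1$. ∎

### A.3 Proofs of Theorems 3 and 4 and Proposition 2

We use the standard change-of-measure inequality (Kaufmann et al. 2016), a consequence of the chain rule and data processing. Let $N_{xy}$ count the games of the unordered pair $\{x,y\}$, and let $\mathrm{kl}$ be Bernoulli relative entropy. If an algorithm is $\delta$-correct on games $P,P'$ with different winners, then
$$\sum_{\{x,y\}}\mathbb E_P[N_{xy}]\,\mathrm{kl}(p_{xy},p'_{xy})\ge\log\frac1{2.4\delta}.\tag{5}$$
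We may assume that $\mathbb E_P\tau<\infty$.

**Proof of Theorem 3.** Fix $x\ne x^*$ and $\theta\in(0,1)$. Define $P'$ by $p'_{yx}=\theta p_{yx}$ and $p'_{xy}=1-\theta p_{yx}$ for $y\ne x$, leaving the other entries unchanged. Only cycles through $x$ are affected. Let $\nu_x=\sum_{y\ne x}\mathbb E_P[N_{xy}]p_{yx}$ be the expected number of losses of $x$.

*First choice:* $\theta=e^{-1-D_x}$. Then $x$ is the winner of $P'$. From a cycle of length $q$ through $x$, delete the step leaving $x$. The remaining walk has probability at most $\rho^{q-1}e^{D_x}$ under $P$. So the cycle has probability at most $\rho^{q-1}/e\le\rho^q$ under $P'$, and $P'\in\mathcal C_\rho$. Since $\mathrm{kl}(p,\theta p)\le p\log(1/\theta)$, inequality (5) gives
$$\nu_x(1+D_x)\ge\log\frac1{2.4\delta}.$$

A transcript in which $x$ loses to no other player is at least as likely under $P'$ as under $P$. So under $P$, the probability of such a transcript with output $x^*$ is at most $\delta$. Hence $\nu_x\ge1-2\delta\ge1/2$.

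*Second choice, when $\Delta_x\le1/4$:* $\theta=(1-2\Delta_x)/(1+2\Delta_x)$. Each $p=p_{yx}$ satisfies $p\le1/(1+\theta)$. This gives $\theta p<1/2$, so $x$ is the winner of $P'$. It also gives $\theta(1-\theta p)\le1-p$, so no cycle becomes more likely and $P'\in\mathcal C_\rho$. Finally,
$$\mathrm{kl}(p,\theta p)\le\frac{p(1-\theta)^2}{\theta(1-\theta p)}\le\frac{32p\Delta_x^2}{1-4\Delta_x^2}\le43\,p\Delta_x^2.$$
Thus $43\Delta_x^2\nu_x\ge\log(1/(2.4\delta))$.

Use the first choice when $\Delta_x>1/4$ and the second otherwise. In both cases,
$$43\Delta_x^2(1+D_x)\,\nu_x\ge\log\frac1{2.4\delta}.$$
Each game has one loser, so $\mathbb E\tau\ge\sum_x\nu_x$. ∎

**Proof of Theorem 4.** Let the integer $K\to\infty$, and set
$$m=\lceil e^{K^2/\log K}\rceil,\quad n=m+m^2,\quad L=\log\frac1\delta=\frac{mK}{\log K},\quad T=\Big\lfloor\frac{m^2K}{100\log K}\Big\rfloor.$$

*A random game.* There are $m$ elite players. Each of the other $m^2$ players independently receives a uniform block in $[m]$, and is independently *special* with probability $K/m$.

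Arrange the players in tiers. The elite come first, one per tier. The blocks follow in order. Each block has one tier of its non-special members, followed by one tier for each special member, in index order. A higher tier always wins, and games within a tier are fair coin flips. Cycles of positive probability stay in one tier, so the game is in $\mathcal C_{1/2}\subseteq\mathcal C_\rho$. Depth is $\gamma$ times the number of nonempty higher tiers, and all non-winners have gap $1/2$.

Call the game *typical* if every block has at most $2m$ members, there are at most $2mK$ special players, and for every $j$ the first $j$ blocks contain at least $jK/2$ special players. By Chernoff bounds, this has probability $1-o(1)$. For a typical game,
$$H\le C\Big(\log m+\sum_{j=0}^{m-1}\frac{2m}{m+jK/2}\Big)=O\Big(\frac{m\log K}K\Big).$$
It follows that $L\le\Lambda\le2L$, $H\Lambda=O(n)$, and $H_0,b=O(1)$. Also $T=\Theta(n\sqrt{\log\Lambda/\log\log\Lambda})$.

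*Few special players are found.* Call a non-elite player *located* once it has played another member of its block. Let $f=\lceil2T/\log m\rceil\le m^2/(50K)+1$.

Fix the algorithm's internal randomness. Its first $T$ games have at most $2^T$ outcome sequences, and each has at most $2^T$ subsets of games. A fixed forest with $f$ edges has all its edges within blocks with probability at most $m^{-f}$. If more than $2f$ players are located, the games contain such a forest. This has probability at most $4^Tm^{-f}=o(1)$.

Whether a player is special affects no outcome until it is located, so its status can be drawn at that moment. The first $2f$ located players therefore include at most $2fK/m\le m/25+o(1)$ special players in expectation. Thus more than $m$ special players are located within $T$ games with probability at most $1/25+o(1)$.

*Few special players do not suffice.* Fix a typical game $P$. Let $\mathcal F$ be the event that the algorithm answers correctly within $T$ games, and that its set $Z$ of located special players has size at most $m$. On $\mathcal F$, some non-elite player $x$ has lost at most $T/m^2$ games. Partition $\mathcal F$ by $Z$ and the least such $x$. There are at most $m^2(2eK)^m=e^{o(L)}$ parts.

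Fix one part. Let $P^Z$ be the game in which only the members of $Z$ are special. Every transcript in this part has the same probability under $P^Z$ as under $P$. The game $P^Z$ has at most $3m$ tiers, so in it $1+D_x\le3m$.

Apply the first choice from Theorem 3 to $P^Z$ and $x$. We obtain a game in $\mathcal C_\rho$ with winner $x$. There, each transcript of the part keeps at least a fraction $e^{-3mT/m^2}\ge e^{-0.03L}$ of its probability, and ends in an error. So the part has $P$-probability at most $\delta e^{0.03L}=e^{-0.97L}$. Summing over parts gives $\mathbb P_P(\mathcal F)=o(1)$.

Averaged over the random game, $\mathbb P(\tau\le T)\le1/25+\delta+o(1)$. Hence some typical game has $\mathbb E\tau\ge T/2$. ∎

**Proof of Proposition 2.** Put $d(z,z')=\mathrm{kl}(\sigma(z),\sigma(z'))$. Its derivative in $z'$ is $\sigma(z')-\sigma(z)$. So $d$ is $1$-Lipschitz in $z'$ and at most $(z-z')^2/8$. If $z\ge z'\ge\lambda$, then $d(z,z')\le-\log\sigma(z')\le e^{-\lambda}$.

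Divide all expected counts by $\log(1/(2.4\delta))$, so that the right side of (5) is $1$. Let $w_x$ be the normalized number of games of $x$. Then $\sum_xw_x\le2w$.

(a) Shorten every gap between adjacent ratings to at most $\lambda=\log(2+2w)$. Each changed difference remains at least $\lambda$, so this contributes at most $we^{-\lambda}\le1/2$ to (5). Let $z_x$ be the new distance from $x\ne x^*$ to the top. Lifting $x$ just above the top gives $w_x\ge1/(2z_x)$.

Let $\sigma(R_0)=\sqrt\rho$. Starting from $x$, repeatedly move to the nearest player at least $R_0$ higher in the shortened ratings. Each move has length at most $R_0+\lambda$, and contributes at least $\gamma/2$ to a walk ending at $x$ in $P$. Thus
$$z_x\le(R_0+\lambda)(1+2D_x/\gamma).$$

If $\Delta_x\le1/4$, then $r_{x^*}-r_x\le5\Delta_x$. Lifting $x$ without any shortening then gives $w_x\ge8/(25\Delta_x^2)$.

In all cases $w_x\ge c/(\lambda\Delta_x^2(1+D_x))$. Summing gives $w\log(2+2w)\ge cH$, which implies the first claim. If adjacent gaps are at most $1$, omit the shortening and use $\lambda=1$.

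(b) We may assume that $w\le n$. Let $\lambda=\log(2n)$. Lift $x$ above the top and clip every logit to $[-\lambda,\lambda]$. The new game satisfies both conditions, because $\sigma(\min\{z,\lambda\})-1/2$ is nondecreasing and concave for $z\ge0$ and vanishes at $0$. Clipping contributes at most $1/2$ to (5), and the lift contributes at most $2\lambda w_x$. Hence $w_x\ge1/(4\lambda)$ for every $x\ne x^*$. Summing completes the proof. ∎
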